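# Federated estimation of KL divergence with malicious clients: the optimal trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution drift can be measured by securely aggregating a short sketch of the clients' data. Malicious clients, however, see the sketching map before they reply. We determine how much harm they can do. Suppose the aggregate has $b$ bits and an $\eta$ fraction of poisoned records is added. For bounded likelihood ratios, the optimal error in estimating the KL divergence from a public reference $\Pi$ is of order $\sum_x\min\{\Pi(x),\eta/b\}$, up to a logarithmic factor in $b$ and an additive $O(\eta+b^{-1/2})$. We also determine the optimal error for every additive statistic of bounded counts on $k$ elements. A fixed quadratic statistic tolerates about $\sqrt{kb}$ poisoned records. Every other nonlinear statistic tolerates only about $b$, however large the population. The lower bounds cover all order-independent sketches and allow a trusted aggregator. They also give the cost of differential privacy (DP) in this model. Finally, we show that interaction does not rescue linear sketches, even against an attacker who never sees the data.

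## I. Introduction

A service that deploys a model needs to know when its users' data has moved away from the data used for training. In federated settings, this must be decided from short messages, of which only the sum is revealed [2].

Biswas, Cormode, Maple and Scott [1] proposed FedPriKL for this task. The server samples $m$ points from a public reference $\Pi$, and the clients securely aggregate their counts at these points. A trusted aggregator then releases a private estimate of $D_{\rm KL}(\Pi\|P)$. The payload does not depend on the domain size $k$. Their analysis assumes honest clients, and they leave robustness to malicious participants open.

The difficulty is that clients are told which points were sampled. If $P=\Pi$ is uniform, an attacker can double every sampled count by adding an $m/k$ fraction of records. This moves the recommended estimator by about $\ln 2$. For $m=10$ and $k=2^{16}$, the fraction is about $0.015\%$. Input validation [3] does not help, because each added record is valid.

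One might hope to repair this with a sketch that spreads its attention over the whole domain. We show that this gives a polynomial improvement for quadratic statistics, such as the $\chi^2$ divergence, and for no other nonlinear additive statistic. For KL divergence from a uniform reference, a small constant error requires $\Omega(\eta k)$ bits. Tolerating a constant fraction of poison therefore costs almost as much as sending the whole histogram.

Our contributions are the following.

- We prove a coupling theorem for arbitrary order-independent sketches. If two product distributions of bounded counts have equal means and variances, and share a common component, then $O(b)$ insertions make their sketches coincide with high constant probability (Theorem IV.4).
- We find the optimal robust error for KL divergence for every reference (Theorem IV.5).
- We find the optimal robust error for every additive statistic of bounded counts (Theorem V.2). In a wide range of parameters it converges exactly to the error of best quadratic approximation (Corollary V.3). These results carry over to DP (Corollary V.4).
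- We give an attack on interactive linear protocols that uses no information about the honest data (Theorem VI.1).

## II. Related Work

Guha, Indyk and McGregor [4] showed that most divergences between two unknown distributions cannot be sketched. This motivated the public reference in [1]. Our obstruction applies even when the reference is public and additive error suffices.

Cheu, Smith and Ullman [7] studied manipulation under local DP. Acharya, Sun and Zhang [8] studied it for learning and testing from individual $\ell$-bit messages, where it is amplified by about $\sqrt{k/2^\ell}$. We use their method of deriving attacks from earth-mover distance. Our server sees a sum, and we find amplification $\sqrt{k/b}$ for quadratic statistics but $k/b$ for the others.

Another line of work counts the adaptive queries needed to break a hidden sketch [9]–[12]. The closest results to ours are structural steps in that work. Gribelyuk et al. [10] use mutual information and many matching moments to show that a linear sketch depends on few significant coordinates. Cohen et al. [11] construct small "determining pools". For linear sketches, their construction places large random values on a constant fraction of the domain. These works do not optimize the number of inserted records, which is our resource. Attacks with few insertions are known for particular sketches, such as HyperLogLog [13]. We know of no earlier characterization of the optimal error in our model.

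Our proofs use several established tools. These include Lindeberg's replacement method, the duality between moment matching and polynomial approximation [15], and the distribution of finite differences over independent summands [16]. Theorem IV.4 is related to Wasserstein central limit theorems such as Zhai's [17], but needs no Euclidean structure. Our quadratic estimator is a clipped version of standard sketches [5], [6].

## III. Preliminaries and Background

Table I lists the notation. The letters $c,C$ denote positive absolute constants.

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $k$ | Domain and its size |
| $h$, $\psi(h)$ | Honest histogram and its empirical distribution |
| $\Pi$, $\pi_{\min}$ | Public reference and its smallest mass |
| $N$ | Nominal number of honest records |
| $b$ | Total size of the aggregate in bits |
| $t=\eta N$ | Budget of poisoned records |
| $\mathbf 1_j$ | Point mass at $j$ |
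| $\zeta_B$ | $\frac12\mathbf 1_0+\frac12\mathrm{Unif}\{0,\dots,B\}$ |

*Table I. Notation.*

### A. Divergences and additive statistics

Write $|h|=\sum_xh(x)$ and $\psi(h)=h/|h|$. For any $N>0$,
$$D_{\rm KL}(\Pi\|\psi(h))=\ln\frac{|h|}N-\sum_x\Pi(x)\ln\frac{h(x)}{N\Pi(x)}.\tag{1}$$

For $g:\{0,\dots,B\}\to\mathbb R$, define the *additive statistic* $F_g(h)=\frac1k\sum_xg(h(x))$. With $g(j)=f(kj/N)$, this is the $f$-divergence of the measure $h/N$ from the uniform reference. Frequency moments and distinct counts also have this form.

Let $\mathrm{Lip}(g)=\max_j|g(j+1)-g(j)|$. Let $E_d(g)$ be the least value of $\|g-p\|_\infty$ over polynomials $p$ of degree at most $d$. Linear programming duality gives
$$2E_d(g)=\max\big(\mathbb E_{\alpha^1}g-\mathbb E_{\alpha^0}g\big),\tag{2}$$
where $\alpha^0,\alpha^1$ range over distributions on $\{0,\dots,B\}$ with equal moments up to degree $d$.

### B. Federated computation

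**Definition III.1 (Protocol).** A *$b$-bit protocol* draws a public seed independently of the data. The seed determines:

- a commutative monoid $(M,+)$ with $|M|\le2^b$;
- a distribution $e_x$ on $M$ for each $x\in\mathcal X$;
- a randomized decoder $\mathrm{Dec}$ from $M$ to $\mathbb R$.

Each record $x$ is encoded by an independent draw from $e_x$. The aggregator receives the sum $S(h)$ of the encodings and applies $\mathrm{Dec}$. The protocol is *linear* if $M$ is a group and every $e_x$ is a point mass.

This covers secure aggregation over any finite abelian group, with or without client noise. It also covers sketches merged by taking maxima. Local preprocessing of several records cannot evade our lower bounds, since each client may hold just one.

A message is *valid* if it lies in the support of some $e_x$. We may assume that the valid messages generate $M$. Join $s$ to $s+a$ by an undirected edge whenever $a$ is valid. We write $W_1$ for the earth-mover distance, taken in this graph on $M$ and in the usual metric on $\mathbb Z$. By Kantorovich duality, $W_1$ is the largest difference between the expectations of a 1-Lipschitz function.

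*Threat model.* The attacker sees the seed and $S(h)$, and adds a sum $z$ of at most $t$ valid messages. The *risk* for a statistic $F$ on a class $\mathcal H$ is
$$\sup_{h\in\mathcal H}\ \mathbb E\,\max_z\,\mathbb E_{\rm Dec}\big|\mathrm{Dec}(S(h)+z)-F(h)\big|.$$
Let $\mathcal R(b,t)$ be its infimum over $b$-bit protocols.

### C. Privacy standards

A protocol is $(\varepsilon,\delta)$-DP [19] if, for every seed and every event $O$, its outputs satisfy $\Pr_h[O]\le e^\varepsilon\Pr_{h'}[O]+\delta$ whenever $h,h'$ differ by adding or removing one record. The *sensitivity* of a deterministic decoder is its largest change along an edge of $M$.

Our protocols use integer counters. The modulus is at least twice the largest absolute value that can occur on $\mathcal H$ under attack. The decoder reads each residue as its cyclic distance from zero. One record thus changes a reading by at most one, on every input.

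## IV. Robust estimator of KL divergence

We begin with three facts. The first turns a coupling into an attack, as in [8].

**Fact IV.1.** *Let $H^0,H^1\in\mathcal H$ be random and independent of the seed, with $\mathbb E|F(H^i)-F_i|\le s$ for numbers $F_0\le F_1$. If $W_1(S(H^0),S(H^1))\le W$ for every seed, then the risk is at least*
$$\tfrac12(F_1-F_0)(1-W/t)-s.$$

*Proof.* Fix the seed and an optimal coupling $(S^0,S^1)$. With probability at least $1-W/t$, a path of length at most $t$ leads from $S^0$ to $S^1$. Let $z^0$ be the sum of the messages on its forward edges, and $z^1$ the sum on its backward edges. Commutativity and induction along the path give $S^0+z^0=S^1+z^1$.

An attacker who sees $S^i$ can sample the other aggregate from the coupling and add $z^i$. With common decoder coins, the two outputs then agree. Their distances from $F_0$ and $F_1$ sum to at least $F_1-F_0$. Averaging over the two cases proves the claim. ∎

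The second fact says that a short sketch cannot be sensitive to many coordinates. Fix positive integers $B_x$. For $G\subseteq\mathcal X$, let $\mu_G$ be the law of the aggregate when the counts $J_x\sim\zeta_{B_x}$, $x\in G$, are independent and all other counts are zero. For $x\notin G$, put
$$D_x(G)=\max_{0\le j\le B_x}\|e_x^{*j}*\mu_G-\mu_G\|_1,$$
where $*$ is convolution on $M$.

**Fact IV.2.** *For every $G$, we have $\sum_{x\in G}D_x(G\setminus\{x\})^2\le50b$.*

*Proof.* Fix $x\in G$. Put $\mu_j=e_x^{*j}*\mu_{G\setminus\{x\}}$ and $\Delta_j=\|\mu_j-\mu_0\|_1$. Let $\bar\Delta$ be the average of $\Delta_0,\dots,\Delta_{B_x}$. Convolution contracts the $\ell_1$ norm, so $\Delta_j\le\Delta_i+\Delta_{|i-j|}$. Averaging over $i$ gives $\Delta_j\le3\bar\Delta$.

Let $S$ be the aggregate. The Pinsker, Jensen and triangle inequalities give
$$I(J_x;S)\ge\frac12\Big(\sum_j\zeta_{B_x}(j)\|\mu_j-\mu_G\|_1\Big)^2\ge\frac{\bar\Delta^2}8\ge\frac{D_x(G\setminus\{x\})^2}{72}.$$
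The counts are independent, so $\sum_xI(J_x;S)\le H(S)\le b\ln2$. Finally, $72\ln2<50$. ∎

The third fact is a discrete case of Whitney's inequality [18].

**Fact IV.3.** *Let $p:\{0,\dots,n\}\to\mathbb R$, with $n\ge1$, satisfy $|p(j+2d)-2p(j+d)+p(j)|\le\beta$ whenever the arguments are in range. Then $p$ is within $\beta$ of its affine interpolant at $0$ and $n$.*

*Proof.* Subtract the interpolant, and let $|p|$ attain its maximum $m$ at $j$. By reflection, assume $j\le n/2$. Then $2m\le|p(0)|+|p(2j)|+\beta\le m+\beta$. ∎

Proofs of the remaining results appear after the references.

### A. A coupling theorem for sketches

**Theorem IV.4.** *Fix a $b$-bit protocol and its seed, a histogram $h_0$, a set $A\subseteq\mathcal X$ and $0<\theta\le\frac12$. For $x\in A$, let $\nu_x^0,\nu_x^1$ be distributions on $\{0,\dots,B_x\}$, where $B_x\ge2$. Assume that they have equal means and that both are pointwise at least $2\theta\zeta_{B_x}$. Form $H^i$ by adding independent counts with laws $\nu_x^i$ to $h_0$. Then*
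$$W_1\big(S(H^0),S(H^1)\big)\le\frac{50b}\theta\max_{x\in A}W_1(\nu_x^0,\nu_x^1)+\sqrt{\frac{50b}\theta\sum_{x\in A}\Big(\frac{\operatorname{Var}\nu_x^0-\operatorname{Var}\nu_x^1}{B_x}\Big)^2}.$$

Coupling the histograms themselves costs $\sum_xW_1(\nu_x^0,\nu_x^1)$, which grows linearly with the domain. When the variances agree, the cost of coupling the sketches does not depend on the domain size at all.

The reason is that, with two moments matched, replacing one coordinate costs a third difference of a Lipschitz test function. The Lipschitz condition absorbs one difference. Two independent parts of the honest data absorb the other two, at cost $D_x^2$. Fact IV.2 bounds the sum of these costs by $O(b/\theta)$.

### B. The optimal protocol

As in the variance analysis of [1], we work with bounded likelihood ratios. Define
$$\mathcal H_{\Pi,N}=\{h:\tfrac12N\Pi(x)\le h(x)\le2N\Pi(x)\text{ for all }x\},\qquad\Lambda_\Pi(s)=\sum_x\min\{\Pi(x),s\}.$$

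Algorithm 1 changes the sampling rule of FedPriKL in two ways. It drops points that are too cheap to poison, and it gives each remaining point a minimum sampling probability. Below, $[y]$ denotes $y$ clipped to $[\frac12,2]$.

> **Algorithm 1: Robust sampling**
>
> 1. *Server.* Let $\mathcal X'=\{x:\Pi(x)>\eta/b\}$ and $k'=|\mathcal X'|$.
> 2. Put each $x\in\mathcal X'$ into a set $U$ independently, with probability $p_x=\min\{1,b\Pi(x)+b/k'\}$. If $|U|>4b$, output $0$.
> 3. *Clients.* Securely aggregate the total count $\tilde n$ and the counts $\tilde h(x)$ for $x\in U$.
> 4. *Aggregator.* Output $\displaystyle\ln\Big[\frac{\tilde n}N\Big]-\sum_{x\in U}\frac{\Pi(x)}{p_x}\ln\Big[\frac{\tilde h(x)}{N\Pi(x)}\Big]$.

**Theorem IV.5.** *Let $N\pi_{\min}\ge4$ and $0<\eta\le1$, and let $b$ be a positive integer. For estimating $D_{\rm KL}(\Pi\|\psi(h))$ on $\mathcal H_{\Pi,N}$,*
$$\mathcal R(b,\eta N)\ge c\big(\Lambda_\Pi(\eta/b)-\eta\big)-2/\sqrt b.$$
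*Algorithm 1 uses $O(b\log N)$ bits and has risk at most*
$$2\Lambda_\Pi(\eta/b)+4\eta+2/\sqrt b.$$

For uniform $\Pi$, we have $\Lambda_\Pi(\eta/b)=\min\{1,\eta k/b\}$. The lower bound also applies to every class containing $\mathcal H_{\Pi,N}$.

**Remark 1 (Scope).** The attacks are information-theoretic, and we do not claim that they are computationally efficient. Encoders may not depend on client identity. The honest population size is known in advance only approximately, although the sketch may count the submitted records. Finally, attackers choose their records after seeing the sketching map. Binding clients to their inputs before the map is drawn, as in [14], lies outside the model.

## V. Analysis of the optimal control variate

FedPriKL allows a linear control variate, which reduces variance. For robustness, the useful control variate is quadratic, because it has an estimator of much smaller sensitivity.

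**Lemma V.1.** *Let $1\le b\le k$ and $h\in\{0,\dots,B\}^{\mathcal X}$. There are linear protocols with the following guarantees. Errors are mean absolute errors in the absence of an attack.*

| Statistic | Counters | Error | Sensitivity |
|---|---|---|---|
| $\frac1k\sum_xh(x)$ | $1$ | $0$ | $1/k$ |
| $\frac1k\sum_xh(x)^2$ | $O(b\log 3k)$ | $3B^2/\sqrt b$ | $8B/\sqrt{kb}$ |
| $F_u(h)$, for any $u$ | $b$ | $\Vert u\Vert_\infty/\sqrt b$ | $\mathrm{Lip}(u)/b$ |

An affine term in $g$ contributes only a function of $|h|$, so we normalize $g(0)=g(B)=0$. Put $q(j)=j(B-j)$ and write $g=\lambda q+u+w$. We can sketch $\lambda q$, sample $u$ and ignore $w$. The best such decomposition has cost
$$K(g)=\min_{g=\lambda q+u+w}\Big\{|\lambda|\frac{Bt}{\sqrt{kb}}+\mathrm{Lip}(u)\frac tb+\|w\|_\infty\Big\}.$$
The next theorem shows that no protocol does substantially better.

**Theorem V.2.** *Let $B\ge2$, $g(0)=g(B)=0$, $t>0$ and $1\le b\le ck$. For estimating $F_g$ on $\{0,\dots,B\}^{\mathcal X}$,*
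$$\mathcal R(b,t)\ge c\Big(K(g)+\frac{\|g\|_\infty}{\sqrt b}\Big),\qquad\mathcal R\big(Cb\log^2(kB+t),t\big)\le C\Big(K(g)+\frac{\|g\|_\infty}{\sqrt b}\Big).$$

The constants do not depend on $g$ or $B$. Every decomposition satisfies $E_2(g)\le B\,\mathrm{Lip}(u)+\|w\|_\infty$, and hence
$$K(g)\ge E_2(g)\min\{1,t/(bB)\}.$$
Thus $bB$ records force error of order $E_2(g)$, whatever the population size. In contrast, $K(q)\le Bt/\sqrt{kb}$. Among $f$-divergences, the quadratic generators give exactly the multiples of $\chi^2$.

Between the two thresholds, we obtain the exact limiting error.

**Corollary V.3.** *Fix $B\ge2$ and any $g$ on $\{0,\dots,B\}$. Let $k\to\infty$ with $b\le k$, $b/\log^2k\to\infty$ and $t=o(k)$. Then*
$$\mathcal R(b,t)\to\begin{cases}0&\text{if }t\log^2k=o(b),\\E_2(g)&\text{if }b=o(t)\text{ and }t\log k=o(\sqrt{kb}),\\E_1(g)&\text{if }\sqrt{kb}=o(t).\end{cases}$$

The same trade-off governs privacy in the trust model of [1], where the sampled points are public and the aggregator is trusted.

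**Corollary V.4.** *For $(\varepsilon,\delta)$-DP protocols with deterministic encoders, the lower bounds of Theorems IV.5 and V.2 hold with no attacker, on setting $t=1/(\varepsilon+\delta)$. Conversely, their upper bounds for budget $t+1/\varepsilon$ are attained against $t$ poisoned records by $(\varepsilon,0)$-DP protocols. For Theorem IV.5, these budgets must be at most $N$.*

## VI. Interactive protocols

We now strengthen the protocol and weaken the attacker. An *interactive linear protocol* has $T$ rounds, with fixed budgets $b_i\ge1$ summing to $b$. In round $i$, the aggregator announces an abelian group of size at most $2^{b_i}$ and elements $a_{i,x}$ of it. These may depend on earlier sums and on secret coins. It then receives $\sum_x(h(x)+z_i(x))a_{i,x}$.

An attack is *blind* if each poison histogram $z_i\ge0$ is drawn afresh from a distribution determined by the current announcement and the public parameters.

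**Theorem VI.1.** *Let $\Pi$ be uniform, let $k$ be sufficiently large, and put $B=\lceil\log_2k\rceil^3$. Fix an integer $n\ge1$ and an interactive linear protocol. There are a blind attack with at most $48B^2bn$ records per round and a histogram with $n\le h(x)\le(B+1)n$ for all $x$ such that the expected error for $D_{\rm KL}(\Pi\|\psi(h))$ is at least $\frac15\ln\ln k$.*

The poisoned fraction is $O(b\log^6k/k)$, for any number of rounds. On the same class, one round that samples $m$ counts and aggregates the total has error $O(\ln B/\sqrt m+t/(mn))$. The attack budget is therefore optimal up to logarithmic factors.

## VII. Concluding Remarks

When clients can choose their records after seeing the sketch, the cost of estimating KL divergence must grow with the effective size of the domain. A reweighted sampling protocol is nearly optimal. Among nonlinear additive statistics, only quadratic ones admit a substantially more robust sketch. A system that needs both short messages and tolerance of many attackers must therefore change its statistic or bind its clients' inputs in advance.

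Three questions remain open: whether the attacks can be made efficient, whether the logarithmic gaps can be closed, and whether Theorem V.2 extends to interactive protocols.

## Additional Proofs

### A. Proof of Theorem IV.4

Let $\phi:M\to\mathbb R$ be 1-Lipschitz. We replace $\nu_x^0$ by $\nu_x^1$ one coordinate at a time. At the step for $x$, let $\Psi_x(j)$ be the expectation of $\phi(S)$ given that the added count at $x$ is $j$. This step changes the expectation by $\langle\nu_x^1-\nu_x^0,\Psi_x\rangle$.

The current law of every other $y\in A$ dominates $2\theta\zeta_{B_y}$. We may therefore generate its count as follows. Independently assign $y$ to $G_1$ with probability $\theta$, to $G_2$ with probability $\theta$, and otherwise to neither. In the first two cases draw from $\zeta_{B_y}$, and in the third draw from the remaining law. Given $G_1,G_2$, the aggregate of $h_0$ and these counts has law $\mu_{G_1}*\mu_{G_2}*\rho$ for some probability measure $\rho$.

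Put $\beta_x=\mathbb E D_x(G_1)^2$. Each of $G_1,G_2$ is marginally a random subset of $A\setminus\{x\}$ with inclusion probability $\theta$. Applying Fact IV.2 to such a random subset $G$ of $A$ gives
$$\theta\sum_{x\in A}\beta_x=\mathbb E\sum_{x\in G}D_x(G\setminus\{x\})^2\le50b.\tag{3}$$

Let $\phi_x(s)=\mathbb E_{a\sim e_x}\phi(s+a)-\phi(s)$, so that $\|\phi_x\|_\infty\le1$. For $0\le j<B_x$, define
$$p(j)=\Psi_x(j+1)-\Psi_x(j)=\mathbb E\langle e_x^{*j}*\mu_{G_1}*\mu_{G_2}*\rho,\phi_x\rangle.$$
By commutativity, $p(j+2d)-2p(j+d)+p(j)$ equals
$$\mathbb E\big\langle e_x^{*j}*(e_x^{*d}*\mu_{G_1}-\mu_{G_1})*(e_x^{*d}*\mu_{G_2}-\mu_{G_2})*\rho,\ \phi_x\big\rangle.$$
Its absolute value is at most $\mathbb E[D_x(G_1)D_x(G_2)]$, which is at most $\beta_x$ by Cauchy–Schwarz. Using just one difference in the same way gives $|p(B_x-1)-p(0)|\le\sqrt{\beta_x}$.

By Fact IV.3, $p$ is within $\beta_x$ of an affine function. The slope of that function has absolute value at most $\sqrt{\beta_x}/(B_x-1)\le2\sqrt{\beta_x}/B_x$. Summing the differences gives
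$$\Psi_x(j)=\ell_x(j)+\lambda_xj^2+u_x(j),$$
where $\ell_x$ is affine, $|\lambda_x|\le\sqrt{\beta_x}/B_x$ and $\mathrm{Lip}(u_x)\le\beta_x$. Since the two means agree,
$$|\langle\nu_x^1-\nu_x^0,\Psi_x\rangle|\le\beta_xW_1(\nu_x^0,\nu_x^1)+\sqrt{\beta_x}\,\frac{|\operatorname{Var}\nu_x^0-\operatorname{Var}\nu_x^1|}{B_x}.$$
Sum over $x$, apply (3) and Cauchy–Schwarz, and maximize over $\phi$. ∎

### B. Proof of Theorem IV.5

*Upper bound.* Algorithm 1 uses at most $4b+1$ counters, each of value at most $3N$. By Chebyshev's inequality, $\Pr[|U|>4b]\le1/(2b)$. The target lies in $[0,\ln4]$, so this event contributes at most $1/\sqrt b$ to the risk. It remains to analyze the estimator without this stopping rule.

On honest data, clipping has no effect. By (1), the bias is at most $\sum_{x\notin\mathcal X'}\Pi(x)$. The variance is at most $\sum_{x\in\mathcal X':\,p_x<1}\Pi(x)^2/p_x\le1/b$.

The function $\ln[\,\cdot\,]$ is 2-Lipschitz and $1/p_x\le1+k'/b$. Hence the sensitivity is at most $(4+2k'/b)/N$, and the attack moves the estimate by at most $4\eta+2k'\eta/b$. Adding these terms gives the stated risk.

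*Lower bound.* Let $A$ consist of all but the $b$ heaviest elements. If $A$ is empty, the claim is trivial. Otherwise,
$$\sum_{x\in A}\Pi(x)^2\le\frac1b,\qquad\sum_{x\in A}\min\{\Pi(x),\eta/b\}\ge\Lambda_\Pi(\eta/b)-\eta.\tag{4}$$

Put $h_0(x)=\lceil N\Pi(x)\rceil$ for all $x$. For $x\in A$, put $d_x=\lfloor N\Pi(x)/4\rfloor\ge N\Pi(x)/8$ and $B_x=3d_x$. The distributions
$$\alpha_x^0=\tfrac34\mathbf 1_{d_x}+\tfrac14\mathbf 1_{3d_x},\qquad\alpha_x^1=\tfrac14\mathbf 1_0+\tfrac34\mathbf 1_{2d_x}$$
have equal means and variances, and their $W_1$ distance is $d_x$. Define
$$\gamma_x=\frac1{50}\min\Big\{1,\frac\eta{b\Pi(x)}\Big\},\qquad\nu_x^0=\frac{\zeta_{B_x}+\alpha_x^0}2,\qquad\nu_x^1=\nu_x^0+\frac{\gamma_x}2(\alpha_x^1-\alpha_x^0).$$
The resulting histograms satisfy $N\Pi(x)\le H^i(x)\le2N\Pi(x)$. Moreover, $W_1(\nu_x^0,\nu_x^1)=\gamma_xd_x/2\le t/(400b)$. Theorem IV.4 with $\theta=\frac14$ gives $W\le t/2$.

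Let $\bar r$ be the common mean of $|H^i|/N$, and set
$$F_i=\ln\bar r-\sum_x\Pi(x)\,\mathbb E\ln\frac{H^i(x)}{N\Pi(x)}.$$
By independence and (4), both $|H^i|/N$ and the sum in (1) have variance at most $1/b$. The logarithm is 1-Lipschitz on $[1,2]$, so Fact IV.1 applies with $s=2/\sqrt b$.

The third difference of $\ln$ at $h_0(x)$ with step $d_x$ equals $2d_x^3/\xi^3$ for some $0<\xi\le2N\Pi(x)$. It is therefore at least $2/16^3$. Hence
$$F_1-F_0\ge\sum_{x\in A}\Pi(x)\,\frac{\gamma_x}8\cdot\frac2{16^3}.$$
The claim follows from (4) and Fact IV.1. ∎

### C. Proof of Lemma V.1

The first row uses the total count. For the third row, extend $u$ by the constant $u(B)$ above $B$. Sample $b$ distinct elements uniformly, and average $u$ over their counts. This estimator is unbiased, has variance at most $\|u\|_\infty^2/b$, and has the stated sensitivity.

For the second row, split $\mathcal X$ into $\lceil k/L\rceil$ blocks of size at most $L=\lceil k/(b\ln3k)\rceil$. Draw independent fair signs $s_x$, and let $y_i$ be the sum of $s_xh(x)$ over block $i$. Output
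$$\frac1k\sum_i\min\{|y_i|,\tau\}^2,\qquad\tau=4B\sqrt{k/b}.$$
The sensitivity is at most $2\tau/k=8B/\sqrt{kb}$. If $L=1$, the output is exact.

Otherwise, $L\le2k/(b\ln3k)$. Without clipping, the estimator is unbiased and has variance at most $2B^4L/k\le4B^4/b$. Hoeffding's inequality gives $\Pr[|y_i|>\tau]\le2(3k)^{-4}$. Clipping therefore changes the output by at most $2B^2k(3k)^{-4}\le B^2/\sqrt b$ in expectation. ∎

### D. Proof of Theorem V.2

*Upper bound.* Take an optimal decomposition $g=\lambda q+u+w$. Then $\|w\|_\infty\le K(g)\le\|g\|_\infty$.

Suppose that $|\lambda|\|q\|_\infty>8\|g\|_\infty$. Then
$$|u(\lfloor B/2\rfloor)-u(0)|\ge|\lambda|\|q\|_\infty-3\|g\|_\infty\ge\tfrac12|\lambda|\|q\|_\infty.$$
This gives $\mathrm{Lip}(u)\ge|\lambda|B/4\ge\mathrm{Lip}(\lambda q)/4$. Moving $\lambda q$ into $u$ thus increases the cost by a factor of at most five.

We may therefore assume that $|\lambda|\|q\|_\infty\le8\|g\|_\infty$. Consequently $|\lambda|B^2\le36\|g\|_\infty$ and $\|u\|_\infty\le10\|g\|_\infty$. Estimate $F_{\lambda q}$ and $F_u$ by Lemma V.1, using counters of $O(\log(kB+t))$ bits. The risk is at most
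$$\|w\|_\infty+\frac{C\|g\|_\infty}{\sqrt b}+t\Big(\frac{\mathrm{Lip}(u)}b+\frac{9|\lambda|B}{\sqrt{kb}}\Big).$$

*Lower bound from poisoning.* The formula for $K$ defines a seminorm on $\mathbb R^{B+1}$ that vanishes on constants. By Hahn–Banach, there is a vector $\sigma_0$ with $\langle\sigma_0,g\rangle=K(g)$ and $|\langle\sigma_0,f\rangle|\le K(f)$ for all $f$. In particular, $\sigma_0$ has total mass zero and $\|\sigma_0\|_1\le1$. Its first moment $m$ satisfies $|m|\le\min\{B/2,t/b\}$.

Put $\sigma=\sigma_0-\frac mB(\mathbf 1_B-\mathbf 1_0)$. This vector has zero mass and zero first moment. Since $g$ and $q$ vanish at both endpoints,
$$\langle\sigma,g\rangle=K(g),\quad\|\sigma\|_1\le2,\quad|\langle\sigma,q\rangle|\le\frac{Bt}{\sqrt{kb}},\quad|\langle\sigma,u\rangle|\le\frac{2t}b\mathrm{Lip}(u)\ \text{ for all }u.$$

Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$, and let $\gamma=10^{-3}$. At every coordinate use
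$$\nu^0=\tfrac12\zeta_B+\gamma\sigma^-+a\mathbf 1_0,\qquad\nu^1=\tfrac12\zeta_B+\gamma\sigma^++a\mathbf 1_0,$$
where $a\ge0$ makes the total mass one. Theorem IV.4 with $\theta=\frac14$ gives $W\le(400+\sqrt{200})\gamma t\le t/2$.

The two means of $F_g$ differ by $\gamma K(g)$, and its standard deviations are at most $\|g\|_\infty/\sqrt k$. Fact IV.1 yields
$$\mathcal R(b,t)\ge\gamma K(g)/4-\|g\|_\infty/\sqrt k.\tag{5}$$

*Lower bound from communication.* We use the Gap-Hamming theorem [20]. Alice and Bob hold $a,a'\in\{0,1\}^n$, with Hamming distance promised to be at most $n/2-\sqrt n$ or at least $n/2+\sqrt n$. Deciding which case holds with probability $2/3$ requires $\Omega(n)$ bits, even with public coins.

Assume $g\ne0$. By Fact IV.3, some second difference $\kappa=g(j+2d)-2g(j+d)+g(j)$ satisfies $|\kappa|\ge\|g\|_\infty$. Let $n=C_1b\le k$, where $C_1$ is a large integer constant. Assign $\lfloor k/n\rfloor$ domain elements to each index $i$, and give them count $j+d(a_i+a_i')$. Give the remaining elements count zero. Then $F_g(h)$ equals a known function of $|a|$ and $|a'|$, plus
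$$\frac{\lfloor k/n\rfloor}k\,\kappa\,\langle a,a'\rangle.$$

Alice sends $|a|$ and the aggregate of her records, using $b+O(\log n)$ bits. Bob adds the remaining records and decodes. If the protocol has risk $R$, he learns the Hamming distance within $12Rn/\|g\|_\infty$ with probability at least $2/3$. For large $C_1$, this quantity cannot be smaller than $\sqrt n$. Thus $R\ge c\|g\|_\infty/\sqrt b$. Combining this with (5) proves the theorem. ∎

### E. Proof of Corollary V.3

For the upper bounds, apply Lemma V.1 with a parameter of order $b/\log^2k$. In the three cases, estimate $g$, its best quadratic approximant and its best affine approximant, respectively. The sampling error tends to zero in each case, as does $t$ times the sensitivity.

For the lower bounds, take $d=2$ in the second case and $d=1$ in the third. Let $\alpha^0,\alpha^1$ attain (2). For fixed small $\theta>0$, put $\nu^i=2\theta\zeta_B+(1-2\theta)\alpha^i$. Theorem IV.4 gives $W=O(b)$ when $d=2$ and $W=O(\sqrt{kb})$ when $d=1$, with constants depending on $B$ and $\theta$. In both cases $W=o(t)$.

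The standard deviation of $F_g$ tends to zero, so Fact IV.1 gives $\liminf\mathcal R(b,t)\ge(1-2\theta)E_d(g)$. Now let $\theta\to0$. ∎

### F. Proof of Corollary V.4

With deterministic encoders, each edge of $M$ joins the aggregates of two adjacent histograms. By DP, the output laws at its endpoints have total variation distance at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. The two outputs in Fact IV.1 can therefore be coupled to agree with probability at least $1-(\varepsilon+\delta)W$, without an attack. This is the only place where the lower bounds use the attacker.

Both upper bounds are the sum of an error without attack and the attack budget times a sensitivity bound $\Delta$. Adding Laplace noise of scale $\Delta/\varepsilon$ gives $(\varepsilon,0)$-DP [19], and increases the risk by at most $\Delta/\varepsilon$. ∎

### G. Proof of Theorem VI.1

Put $r=\lceil\log_2k\rceil$, so that $B=r^3$.

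*The attack.* In round $i$, write $a_x=na_{i,x}$ and start with $\mu=\mathbf 1_0$. While some $x$ satisfies $\|\mu-\mathbf 1_{a_x}*\mu\|_1>1$, replace $\mu$ by $\frac12(\mu+\mathbf 1_{a_x}*\mu)$.

Translation in a group preserves entropy. Each replacement therefore raises the entropy by the average KL divergence of the two measures from their midpoint. By Pinsker's inequality, this is at least $1/8$. The process stops within $8b_i\ln2<6b_i$ steps, so a sample from the final $\mu$ can be realized with at most $6b_in$ records.

The attacker submits $4L_i$ independent samples, where $L_i=\lceil B^2b/b_i\rceil$. This uses at most $48B^2bn$ records. Note also that $\sum_iB^2/L_i\le1$.

*Binomial noise at each coordinate.* Fix $x$. The measure $\rho(s)=\min\{\mu(s),\mu(s+a_x)\}$ has mass at least $\frac12$. Both $\rho$ and $\mathbf 1_{a_x}*\rho$ are dominated by $\mu$. Hence
$$\mu=\tfrac12\,\bar\rho*\frac{\mathbf 1_0+\mathbf 1_{a_x}}2+\tfrac12\mu'$$
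for probability measures $\bar\rho$ and $\mu'$. Call a sample *good* if it comes from the first component. These labels are fair coins, and can be drawn before the protocol starts.

By Hoeffding's inequality, every round $i$ has at least $L_i$ good samples, except with probability
$$\sum_ie^{-L_i/2}\le e^{-B^2/2}\sum_i\frac{b_i}b=e^{-B^2/2}.$$
Suppose that $h(x)=n(1+j)$, and fix the other counts. On the event just described, the whole transcript can be simulated, without knowing $j$, from independent variables
$$Y_i=j+\mathrm{Bin}(L_i,\tfrac12),\qquad i=1,\dots,T.$$
Indeed, the sum in round $i$ is $Y_ia_x$ plus terms that the simulator can generate from that round's announcement.

*Matching moments.* Let $Q_j$ be the law of $(Y_1,\dots,Y_T)$ for $0\le j\le B$. Let $\alpha^0,\alpha^1$ attain (2) for $g(j)=-\ln(1+j)$ and degree $r-1$. Put $\sigma=\alpha^1-\alpha^0$.

We view $Y_i$ as the number of plus signs in a uniformly shuffled string containing $j$ plus signs, $B-j$ minus signs and $L_i$ fair random signs. The product of any $\ell$ distinct positions has mean $\kappa_\ell(j)/\binom{B+L_i}\ell$, where
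$$\kappa_\ell(j)=\sum_a(-1)^{\ell-a}\binom ja\binom{B-j}{\ell-a}.$$
This is a polynomial in $j$ of degree at most $\ell$, and $|\kappa_\ell(j)|\le\binom B\ell$.

Passing from strings to counts cannot increase $\ell_1$ distance. Cauchy–Schwarz and Parseval's identity on the product of these cubes give
$$\Big\|\sum_j\sigma(j)Q_j\Big\|_1^2\le\sum_{0\le\ell_1,\dots,\ell_T\le B}\frac{\big(\sum_j\sigma(j)\prod_i\kappa_{\ell_i}(j)\big)^2}{\prod_i\binom{B+L_i}{\ell_i}}.$$
Terms with $\sum_i\ell_i<r$ vanish because the moments match. For $\ell\le B$, we have $\binom B\ell^2/\binom{B+L_i}\ell\le(B^2/L_i)^\ell/\ell!$. By the multinomial theorem, the right side is at most
$$4\sum_{s\ge r}\frac{(\sum_iB^2/L_i)^s}{s!}\le\frac8{r!}.$$

Now let $H^i(x)=n(1+J_x)$ with independent $J_x\sim\alpha^i$. Replacing one coordinate at a time, the two attacked transcripts have total variation distance at most
$$k\big(e^{-B^2/2}+\sqrt{2/r!}\big)=o(1).$$
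The means of $\alpha^0$ and $\alpha^1$ agree. By (1), the two divergences lie within expected distance $O(B/\sqrt k)$ of numbers that differ by $2E_{r-1}(g)$. Coupling the transcripts as in Fact IV.1 shows that some histogram has expected error at least $(1-o(1))E_{r-1}(g)-o(1)$.

*The approximation error.* We follow [21]. Let $p$ be a best approximant to $g$ of degree less than $r$. At the integers in $[0,B]$, we have $|p|\le2\ln(1+B)$. Write $\|\cdot\|$ for the supremum over the real interval $[0,B]$. Markov's inequality for polynomials gives $\|p'\|\le2r^2\|p\|/B=2\|p\|/r$. Since $\|p\|\le2\ln(1+B)+\frac12\|p'\|$, we obtain $\|p'\|\le8\ln(1+B)/r$.

Comparing the values at $0$ and $\lfloor\sqrt r\rfloor$ yields
$$2E_{r-1}(g)\ge\ln(1+\lfloor\sqrt r\rfloor)-\frac{8\ln(1+B)}{\sqrt r}\ge\tfrac12\ln r-o(1).$$
Since $r\ge\ln k$, the expected error is at least $\frac15\ln\ln k$ for all sufficiently large $k$. ∎
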